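# UNIFORM ASYMPTOTIC NORMALITY OF TRANSITION DENSITY ESTIMATES IN HARRIS RECURRENT MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Kernel estimation of the transition density of a Markov process goes back to Roussas [20]. His main result, Theorem 4.3, is that the estimate is asymptotically normal at a fixed point. It assumes a real stationary process, Doeblin's hypothesis, bounded joint densities at all lags, and a bandwidth small enough for a blocking argument.

Pointwise limit theorems for kernel estimates have since been obtained for mixing sequences [18], for Harris chains [2], and for null recurrent chains whose return times have regularly varying tails [9]. Uniform rates of convergence are known for recurrent chains ([8], [22]). Limit laws for maximal deviations are known for stationary series [12] and for regression on a nonstationary process [11]. Approximation of the whole estimate by a Gaussian field is best understood for independent observations. With $m$ observations per kernel window in dimension $k\ge2$, and apart from logarithms, the error $m^{-1/(2k)}$ of Rio [17] was reduced to $m^{-1/k}$ for Lipschitz kernels by Cattaneo and Yu [5]. We know of no such approximation for the transition density of a general recurrent chain.

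Here we obtain one for Harris recurrent processes in $R^d$, positive or null, with any initial distribution. The only other assumption on the process is that the invariant and transition densities are bounded away from $0$ and $\infty$ near the compact set of interest. Nothing is assumed about mixing, periodicity, return times or joint densities at larger lags. The kernels are compactly supported and Hölder of order $\beta$, the one in the denominator is nonnegative, and they have a common bandwidth $h\to0$.

Let $m\to\infty$ be the order of the number of transitions observed in one window, and let $e^\ell$ be the order of the number of windows needed to cover the points at which we estimate. We show that the normalized estimate is uniformly within
$$O_P\big(\ell m^{-1/2}+\ell^{1/2}m^{-\gamma}+\ell^{1/2}h^{d/2}\big)$$
of a smoothed white noise, for every $\gamma<\beta/(2\beta+2d)$. The consequences and converses are as follows.

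(a) At a continuity point, asymptotic normality needs only $h\to0$ and $m\to\infty$.

(b) For nonnegative kernels with $\beta>d$, the uniform error can be made $o_P(1)$ if and only if $m/\ell^2\to\infty$. If $\beta>2d$, it can be made $o_P(\ell^{-1/2})$ if and only if $m/\ell^3\to\infty$. For Hölder densities the latter condition gives a simultaneous confidence band on a box.

(c) For infinitely differentiable kernels and bandwidths that are powers of the sample size, the exponent in the bound cannot in general be improved, even for independent observations.

Our setting differs from that of [20] in two respects. That paper allows kernels which are discontinuous or have unbounded support. It also uses the bandwidth $h^2$ in the denominator, which adds a term to the limiting variance.

Section 2 introduces the estimates and the regeneration cycles, and section 3 deals with the denominator. The main results are in section 4. They rest on three coupling theorems, which are collected in an appendix.

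## 2. The estimates and the regeneration cycles

Let $X_0,X_1,\dots$ be a Markov process in $R^d$ with transition kernel $P$ and arbitrary initial distribution. Put $Y_j=(X_j,X_{j+1})$ and $Pg(u)=\int g(u,v)P(u,dv)$. Points of $R^{2d}$ are written $z=(x,y)$, distances in $R^d$ and $R^{2d}$ refer to the maximum norm, and $D\subset R^{2d}$ is a nonempty compact set. The following assumptions are in force throughout.

**(H)** The process is Harris recurrent, with $\sigma$-finite invariant measure $\mu$.

**(B)** There are finitely many open cubes $U_i,V_i$ with $D\subset O=\bigcup U_i\times V_i$ such that $\mu$ has a density $p$ on $U=\bigcup U_i$, and $P(u,\cdot)$ has a density $t(u,\cdot)$ on $V_i$ for $u\in U_i$. The functions $p$ and $t$ are measurable and bounded away from $0$ and $\infty$ on $U$ and $O$. We put $q(u,v)=p(u)t(u,v)$.

**(K)** The kernels $K$ on $R^{2d}$ and $K_1\ge0$ on $R^d$ have integral one, vanish outside the cube of radius one about the origin, and are Hölder of order $\beta>0$. That is, their derivatives of order $\lceil\beta\rceil-1$ exist and are Hölder with exponent $\beta-\lceil\beta\rceil+1$.

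Let $h=h_n\to0$ and $K_z(w)=K((z-w)/h)$. The estimates are
$$p_n(x)=\frac1{nh^d}\sum_{j<n}K_1\Big(\frac{x-X_j}h\Big),\qquad q_n(z)=\frac1{nh^{2d}}\sum_{j<n}K_z(Y_j),\qquad t_n(z)=\frac{q_n(z)}{p_n(x)},$$
with $t_n=0$ when $p_n=0$. Set
$$\bar p(x)=h^{-d}\int K_1\Big(\frac{x-u}h\Big)p(u)\,du,\qquad \bar q(z)=h^{-2d}\int K_zq,\qquad \bar t=\bar q/\bar p .$$
For a stationary process $\bar t=Eq_n/Ep_n$, which is the centering of [20].

By a *white noise* we mean a centered Gaussian process $W(f)$, $f\in L^2(O,q)$, with covariance $\int fgq$. We shall compare
$$Z_n(z)=(nh^{2d}p_n(x))^{1/2}[t_n(z)-\bar t(z)]\quad\text{with}\quad G_n(z)=(h^{2d}\bar p(x))^{-1/2}W(K_z),$$
taking $G_n$ continuous. Neither $Z_n$ nor the law of $G_n$ depends on the normalization of $\mu$.

Below, $c$ and $C$ are positive constants not depending on $n$, and $n$ is large. The probability space is enlarged when needed, and couplings may depend on $n$.

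We use the splitting construction [14]. Choose a product of cubes $U_0\times V_0\subset O$ at positive distance from $D$. Whenever $Y_j\in U_0\times V_0$, declare $j+1$ a regeneration time with probability $(\inf_O t)/t(Y_j)$. At such a time the state is uniform on $V_0$ and independent of the past.

By (H) there are infinitely many regenerations. After the first one, at time $R_0$, the path consists of independent identically distributed cycles $\omega_1,\omega_2,\dots$ of lengths $\tau_1,\tau_2,\dots$. We normalize $\mu$ to be the mean occupation measure of a cycle. We also attach an independent standard exponential variable $e_j$ to each time $j$, and regard it as part of the cycle. Put
$$\Gamma_k=\tau_1+\dots+\tau_k,\qquad T=\min\{k:\Gamma_k>n\},\qquad a=a_n=ET .$$

Fix $\epsilon_0>0$ so that every cube of radius $\epsilon_0$ centered in $D$ lies in $O\setminus(U_0\times V_0)$. A *window* is a cube $B=A\times A'$ of radius $4h$ centered in $D$. Transitions between cycles do not fall in windows. We fix a family of $O(h^{-2d})$ windows such that every cube of radius $2h$ centered in $D$ lies in one of them. Maxima over windows refer to this family.

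With sums taken over one cycle, let
$$N=\sum_j(1+e_j)1_U(X_j),\qquad N_B=\sum_j1_B(Y_j).$$
Note that $N\ge1$. For the process started at $u$, $\tau$ is the first regeneration time and these sums run over $j<\tau$.

**LEMMA 2.1.** *For every window $B$,*

(i) $\sup_uE_ue^{cN}<\infty$ *for some $c>0$;*

(ii) $\Pr(N_B\ge r)\le(Ch^d)^{r+1}$, $r=1,2,\dots$;

(iii) $\Pr(N_B\ge1,\ \tau>2r)\le Ch^dE[N;\tau>r]$, $r\ge0$;

(iv) $\Pr(T\le k)\le k/a$, $k\ge0$.

**PROOF.** (i) From $u\in U_i$ the law of the next state dominates a fixed multiple of Lebesgue measure on $V_i$, and regeneration is certain from every state. Hence there is $k_0$ with $\inf_{u\in U}\Pr_u(\tau\le k_0)>0$. By the Markov property the number of visits to $U$ has a geometric tail, uniformly in the starting point. The $e_j$ are independent of the path, so (i) follows.

(ii) We have $EN_B=\int_Bq\le Ch^{2d}$. Since $P1_B\le Ch^d1_U$, we also have $E_uN_B\le Ch^d$ for all $u$. Apply the strong Markov property after each transition in $B$.

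(iii) If $Y_j\in B$, $j<\tau$ and $\tau>2r$, then $j+1>r$ or $\tau-j-1>r$. As $P1_B\le Ch^d1_U$, the expected number of indices of the first kind is at most $Ch^dE[N;\tau>r]$. With $\phi(v)=\Pr_v(\tau>r)$, the expected number of the second kind is
$$\int_Bq(u,v)\phi(v)\,du\,dv\le Ch^d\int_{A'}\phi .$$
Let $A^*$ be the cube of radius $\epsilon_0$ concentric with $A$. The corresponding count for $A^*\times A'$ has expectation at least $c\int_{A'}\phi$, and it never exceeds $N1(\tau>r)$. This proves (iii).

(iv) For an integer $k\ge1$ we have $\Pr(T>ik)\le\Pr(T>k)^i$. Therefore $a\le k\sum_{i\ge0}\Pr(T>k)^i$, which gives (iv). ∎

By (iv) and Markov's inequality, $T/a$ and $a/T$ are bounded in probability. We may therefore work on the event $a/\lambda\le T\le\lambda a$, with $\lambda$ a large constant.

By the law of large numbers, the number of visits to $U$ before time $n$ is also of exact order $a_n$ in probability (compare [6]). This determines $a_n$ up to bounded factors. For example, $a_n\asymp n$ for a positive recurrent process. For the Gaussian random walk, $a_n\asymp n^{1/2}$ on the line and $a_n\asymp\log n$ in the plane.

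Finally, let $D_n$ be any nonempty subsets of $D$, and put
$$m=a_nh^{2d},\qquad \ell=1+\log(\text{least number of cubes of side $h$ covering }D_n).$$
Thus $1\le\ell\le C\log(1/h)$. Our last standing assumption is

**(C)** $h\to0$ and $m\to\infty$.

## 3. Uniform consistency of the denominator

Fix $s<\beta$ with $\lceil s\rceil=\lceil\beta\rceil$. A *test function* is a function $g(w)=f((w-z)/h)$, where $z\in D$, $f$ vanishes outside $[-3,3]^{2d}$, and $f$ has Hölder norm of order $s$ at most one. The norm includes the suprema of $f$ and its derivatives.

Each $K_z$ is $C$ times a test function. If $|z-z'|\le2h$, then $K_z-K_{z'}$ is $C(|z-z'|/h)^{\beta-s}$ times a test function.

**LEMMA 3.1.** *Let $R(g)$ be the largest modulus of finitely many random linear functionals of $g$, with $R(K_z)$ continuous in $z$. Suppose that $\Pr(R(g)>\sigma x^{1/2}+bx)\le Ce^{-x}$ for all test functions $g$ and all $x>0$. Then*
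$$E\sup_{z\in D_n}R(K_z)\le C(\sigma\ell^{1/2}+b\ell).$$
*The same holds for $K_1$, with test functions on $R^d$.*

**PROOF.** For $i\ge0$ take a $2^{-i}h$-net of $D_n$ with at most $Ce^\ell4^{di}$ points. Join each point to a nearest point of the preceding net. The expected maximum of $R$ over the links of level $i$ is at most
$$C2^{-i(\beta-s)}[\sigma(\ell+i)^{1/2}+b(\ell+i)].$$
The initial net satisfies the same bound with $i=0$. Sum over $i$. ∎

Let $A\subset U$ be a cube and let $|f|\le1_A$. Let $\vartheta_i$ be the sum of $f(X_j)$, or of $e_jf(X_j)$, over the $i$th cycle. A cycle enters $A$ with probability at most $\mu(A)$, so Lemma 2.1(i) gives $E|\vartheta_i|^r\le r!\,C^r\mu(A)$. Bernstein's maximal inequality then yields
$$(3.1)\qquad \Pr\Big(\max_{k\le k_0}\Big|\sum_{i\le k}\Big(\vartheta_i-\int f\,d\mu\Big)\Big|>C\{(k_0\mu(A)x)^{1/2}+x\}\Big)\le2e^{-x}.$$
Lemma 2.1(i), (ii) and a union bound give
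$$(3.2)\qquad \max_{i\le\lambda a}N(\omega_i)=O_P(\log a),\qquad \max_{i\le\lambda a}\max_BN_B(\omega_i)=O_P\Big(1+\frac{\log m}{\log(1/h)}\Big).$$

For bounded $g$ supported in the union of all windows, with sums over the first $k$ cycles, define
$$S_k(g)=\sum_jg(Y_j)-k\int gq,\qquad M_k(g)=\sum_j[g(Y_j)-e_jPg(X_j)].$$
The terms of $M_k$ are martingale differences. Since $Ee_j=1$ and $Ee_j^2=2$, their conditional second moments equal $P(g^2)(X_j)$. Hence
$$(3.3)\qquad EM_1(g)=0,\qquad EM_1(g)^2=\int g^2q .$$
Put $\zeta_n(z)=(Th^{2d}\bar p(x))^{-1/2}S_T(K_z)$.

**THEOREM 3.1.** *Uniform consistency. Assume* (H), (B), (K) *and* (C). *Uniformly in $z=(x,y)\in D_n$,*
$$(3.4)\qquad \Delta(x):=\frac{np_n(x)}{T\bar p(x)}-1=O_P\big((\ell h^d/m)^{1/2}\big),$$
$$(3.5)\qquad S_T(K_z)-M_T(K_z)=O_P\big((m\ell h^d)^{1/2}\big).$$
*If moreover $\sup_{D_n}|\zeta_n|=O_P(\ell)$, then*
$$(3.6)\qquad \sup_{D_n}|Z_n-\zeta_n|=O_P\big(m^{-1/2}\log m+\ell^{1/2}h^{d/2}\big).$$

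**PROOF.** A sum over $j<n$ differs from the sum over the first $T$ cycles by at most $2R_0$ terms and a part of the cycle $\omega_T$. By (3.1), (3.2) and Lemma 3.1,
$$nh^dp_n(x)-Th^d\bar p(x)=O_P\big((ah^d\ell)^{1/2}+\ell+\log a\big).$$
The first term dominates, because $ah^d\ge a^{1/2}$ and $\ell\le C\log a$. As $\bar p\ge c$, this gives (3.4).

For a test function $g$ supported in the window $A\times A'$ we have $|Pg|\le Ch^d1_A$. So (3.1) and Lemma 3.1 give (3.5) as well.

Finally, the second bound in (3.2) shows that
$$Z_n=(1+\Delta)^{-1/2}\big[\zeta_n-(Th^{2d}/\bar p)^{1/2}\bar q\,\Delta+O_P(m^{-1/2}\log m)\big].$$
Since $\ell^{3/2}h^{d/2}\to0$, (3.6) follows from (3.4). ∎

## 4. Uniform asymptotic normality

**THEOREM 4.1.** *Gaussian approximation. Assume* (H), (B), (K) *and* (C), *and let $0<\gamma<\beta/(2\beta+2d)$. The process can be coupled, for each $n$, with a white noise so that*
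$$(4.1)\qquad \sup_{D_n}|Z_n-G_n|=O_P\big(\ell m^{-1/2}+\ell^{1/2}m^{-\gamma}+\ell^{1/2}h^{d/2}\big).$$

**PROOF.** By Lemma 3.1, $\sup_{D_n}|G_n|=O_P(\ell^{1/2})$. In view of (3.6) it suffices to prove (4.1) with $\zeta_n$ in place of $Z_n$.

Take $s$ so close to $\beta$ that $s/(2s+2d)>\gamma$, and put $\eta=m^{-1/(2s+2d)}$. Then $\eta^{-d}m^{-1/2}=\eta^s$. Consider the cells of a grid of side $\eta h$ which meet the $3h$-neighborhood of $D$. Let $H\subset L^2(O,q)$ consist of the functions which are polynomials of degree less than $\lceil s\rceil$ on each cell and vanish elsewhere. Write $g^\eta$ for the orthogonal projection of $g$ on $H$.

Since $q$ is bounded above and below, equivalence of norms on polynomials and Taylor's formula give
$$(4.2)\qquad \sup|f|\le C(\eta h)^{-d}\|f\|_{L^2(q)}\quad(f\in H),\qquad |g-g^\eta|\le C\eta^s1_B .$$
Here $g$ is a test function and $B$ is the window with the same center. We treat separately the two classes of $n$ determined by $c_0=\min(\beta,1)/16$.

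*Case 1: $m\le h^{-c_0}$.* Apply Theorem 1 of the appendix, and then Theorem 2 conditionally on the variable $T^*$ of Theorem 1. This gives a white noise with
$$\sup_{D_n}|S_T(K_z)-(T^*)^{1/2}W(K_z)|=O_P(\ell+\ell^{1/2}m^{1/2-\gamma}),\qquad T^*/T=1+o_P(h^{d/4}).$$
As $h^{d/4}\le m^{-1/2}$, the assertion follows.

*Case 2: $m>h^{-c_0}$.* Put $L=\log^2a$. Now $\ell\le L\le C\log^2m$, so any fixed power of $L$ times $\eta^s$ is $o(m^{-\gamma})$. By (3.5) it suffices to construct $W$ with
$$(4.3)\qquad \sup_{D_n}h^{-d}|T^{-1/2}M_T(K_z)-W(K_z)|=O_P(m^{-\gamma}).$$

For a test function $g$, Lemma 2.1(ii), (4.2) and the moment bound preceding (3.1) give
$$E|M_1(g-g^\eta)|^r\le r!\,(C\eta^s)^rh^{2d},\qquad r\ge2 .$$
Also $W(g-g^\eta)$ has variance at most $C\eta^{2s}h^{2d}$. By Bernstein's maximal inequality and Lemma 3.1, replacing $K_z$ by $K_z^\eta$ in (4.3) costs only $O_P(L\eta^s)$.

Let $\xi^0\in H$ represent the functional $M_1$ on $H$. By (3.3) it has mean zero and identity covariance. By (4.2), $|\xi^0|\le C(\eta h)^{-d}N$, where $(\eta h)^{-d}=\eta^sa^{1/2}$. Put
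$$\xi=\xi^01(N\le L)-E[\xi^0;N\le L],$$
and define $\xi_i$ likewise from the $i$th cycle. Then $|\xi|\le b:=CL\eta^sa^{1/2}$. By Lemma 2.1(i), the subtracted mean and the change in covariance are smaller than any power of $1/a$. With probability tending to one, none of the first $T$ cycles is truncated.

Let $\mathcal F$ consist of the vectors $ch^{-d}K_z^\eta$, with $c$ chosen to make their norms at most one. Here $z$ runs over a net of $D$ with at most $a^C$ points, so fine that every vector of this form is within $a^{-2}$ of $\mathcal F$. The norms of $T^{-1/2}\sum_{i\le T}\xi_i$ and of a standard Gaussian vector in $H$ are $O_P(La)$. Restriction to the net therefore costs $O_P(L/a)$.

To apply Theorem 3 of the appendix we must bound the quantity $\kappa$ defined there. Each $g\in\mathcal F$ has a window $B$ such that
$$|\langle g,\xi\rangle|\le CL[1+h^{-d}1(N_B\ge1)].$$
Lemma 2.1(iii) gives $E[|\langle g,\xi\rangle|;\tau>r]\le CL\,E[N;2\tau>r]$. Consequently $\kappa\le CL\,E[N\nu(\tau)]$, where $\nu(r)$ is the expected number of $\Gamma_k$, $k\ge0$, in $(n-2r,n]$.

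Write $\bar F(r)=\Pr(\tau\ge r)$. A half-open interval of length $r$ contains on average at most $1/\bar F(r)$ renewals, so $\nu(r)\le\min(a,2/\bar F(r))$. Since $\Pr(\bar F(\tau)\le x)\le x$, we obtain
$$\kappa\le CL\{L(2+2\log a)+aE[N;N>L]\}\le CL^3 .$$

Theorem 3 now gives a standard Gaussian vector in $H$ which approximates $T^{-1/2}\sum_{i\le T}\xi_i$ on $\mathcal F$ within $O_P(L^C\eta^s)$. Take this vector as the restriction of $W$ to $H$, and define $W$ independently on the orthogonal complement. This proves (4.3). ∎

Taking for $D$ a single point gives the following extension of the theorem of [20].

**COROLLARY 4.1.** *Assume* (H), (K) *and* (C). *Suppose that $p$ and $t$ exist near $x$ and $z=(x,y)$, and are continuous and positive at these points. Then*
$$\mathcal L\{Z_n(z)\}\to N\Big(0,\ t(z)\int K^2\Big).$$
*If the process is stationary and $p$ is normalized as a probability density, then*
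$$\mathcal L\big\{(nh^{2d})^{1/2}[t_n(z)-Eq_n(z)/Ep_n(x)]\big\}\to N\Big(0,\ \frac{t(z)}{p(x)}\int K^2\Big).$$

Indeed, (B) holds, $\ell=1$, and the variance of $G_n(z)$ tends to $t(z)\int K^2$. In the stationary case (3.4) and the law of large numbers for $T$ give $p_n(x)\to p(x)$ in probability.

We next determine exactly which bandwidths allow a uniform approximation of given accuracy.

**THEOREM 4.2.** *The exact bandwidth condition. Assume* (H), (B), (K) *and* (C). *Let $\theta\ge0$ and $\beta>(1+2\theta)d$. If*
$$(4.4)\qquad m/\ell^{2+2\theta}\to\infty,$$
*there are couplings with $\sup_{D_n}|Z_n-G_n|=o_P(\ell^{-\theta})$. Conversely, suppose that $K\ge0$, or that $q$ is continuous and $\int K^3\ne0$. Then such couplings exist only if* (4.4) *holds.*

**PROOF.** For sufficiency take $\gamma=(1+2\theta)/(4+4\theta)$ in (4.1).

For necessity, suppose that $m\le C\ell^{2+2\theta}$ along a subsequence. Then $\ell\to\infty$, and we are in Case 1 above. The set $D_n$ contains at least $ce^\ell$ points at mutual distances exceeding $2h$. Put $u^2=c_1m^{1/(2+2\theta)}$, with $c_1$ so small that $u^2\le\ell/2$, and select $J=\lceil e^{u^2}\rceil$ of these points $z_i$.

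The standard deviations $s_i$ of $G_n(z_i)$ are bounded above and below, and the variables $G_n(z_i)/s_i$ are independent standard normal. By (3.6) and Theorem 1 of the appendix, in the notation of that theorem,
$$(4.5)\qquad \max_i|Z_n(z_i)/s_i-V_i|=O_P(m^{-1/2}\log m),\qquad V_i=\Big(T^*\int K_{z_i}^2q\Big)^{-1/2}\tilde\Pi(K_{z_i}).$$
Any given coupling of the process with $G_n$ can be extended to carry $T^*$ and $\Pi$.

Given $T^*=k\in[a/\lambda,\lambda a]$, the $V_i$ are independent with mean zero and variance one. Their cumulants satisfy $|\kappa_r|\le(Cm^{-1/2})^{r-2}$ for $r\ge3$. Changing all signs if necessary, we also have $\kappa_3\ge cm^{-1/2}$. Under this cumulant bound, Cramér's expansion [21] states that, for $1\le u=o(m^{1/2})$,
$$\log\frac{\Pr(V_i>u)}{\bar\Phi(u)}=\frac{\kappa_3u^3}6+O\Big(\frac{u^4}m+\frac u{m^{1/2}}\Big),$$
where $\bar\Phi$ is the standard normal tail. Thus, with $\delta=c_2u^2m^{-1/2}$ and $c_2$ small,
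$$\Pr(V_i>u)\ge e^{4u\delta}\bar\Phi(u),\qquad \bar\Phi(u-\delta)\le e^{2u\delta}\bar\Phi(u).$$

Compare the number of $i$ with $V_i>u$ and the number with $G_n(z_i)/s_i>u-\delta$. Both have means at least $J\bar\Phi(u)\ge e^{u^2/3}$. By Chebyshev's inequality their relative fluctuations are $O_P(e^{-u^2/6})$. This is $o_P(\min(1,u\delta))$, because $m$ is a constant times a power of $u$.

Each of these two statements involves only a marginal law. Hence, in any coupling, on the event $T^*\in[a/\lambda,\lambda a]$ the first count exceeds the second except with probability $o(1)$. In that case $V_i-G_n(z_i)/s_i>\delta$ for some $i$. Finally,
$$\delta\asymp m^{-\theta/(2+2\theta)}\ge c\ell^{-\theta},\qquad m^{-1/2}\log m=o(\delta).$$
By (4.5), the error is not $o_P(\ell^{-\theta})$. ∎

Suppose now that $h=a_n^{-\alpha}$ with $0<\alpha<1/(2d)$, and that the kernels are infinitely differentiable. Theorem 4.1 gives the error $O_P(a_n^{-\rho})$ for every $\rho<\min(\frac12-\alpha d,\frac12\alpha d)$. The next result shows that this exponent cannot in general be raised.

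**THEOREM 4.3.** *Optimality of the exponent. Let the $X_j$ be independent and uniform on $[0,1]^d$, and let $K(x,y)=K_1(x)K_1(y)$ satisfy* (K). *Let $D=I\times I'$, where $I,I'$ are disjoint closed cubes in $(0,1)^d$, and let $h=n^{-\alpha}$ with $0<\alpha<1/(2d)$. Then no coupling gives*
$$\sup_D|Z_n-G_n|=o_P(m^{-1/2}+h^{d/2}).$$

**PROOF.** We may take $p=q=1$ and $m=nh^{2d}$.

Suppose first that $\alpha\le1/(3d)$, so that $m^{-1/2}\le h^{d/2}$. Fix $x\in I$ and put $f(v)=h^{-d}\int_{I'}K_1((y-v)/h)\,dy$. The variable $h^{-d/2}\int_{I'}G_n(x,y)\,dy$ is centered normal, with variance tending to $|I'|\int K_1^2$. On the other hand,
$$h^{-d/2}\int_{I'}Z_n(x,y)\,dy=p_n(x)^{-1/2}(nh^d)^{-1/2}\sum_{j<n}K_1\Big(\frac{x-X_j}h\Big)[f(X_{j+1})-|I'|].$$
Here $p_n(x)\to1$ in probability, and the normalized martingale has second moment tending to $|I'|(1-|I'|)\int K_1^2$. By Fatou's lemma the two variables cannot have the same limit law. So the error is not $o_P(h^{d/2})$.

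Suppose next that $\alpha>1/(3d)$. Choose $J\asymp h^{-2d}$ points $z_i\in D$ at mutual distances exceeding $2h$, and put $V_i=m^{1/2}(q_n(z_i)-1)$. Bernstein's inequality for $p_n$, together with (4.1), gives
$$\max_i|Z_n(z_i)-V_i|=O_P(h^{d/2}\log n)=o_P(m^{-1/2}).$$

Consider a joint cumulant of at most six variables $K_{z_i}(Y_j)$. It vanishes unless the indices $j$ are within a bounded distance of each other. It is $O(h^{4d})$ unless all the pairs $(i,j)$ coincide, because two variables with distinct pairs are independent or have product zero. It follows that the cumulants of $V_i$ up to order six are bounded, those mixing $V_i$ and $V_{i'}$ are $O(h^{2d})$, and $EV_i^3=m^{-1/2}(\int K^3+o(1))$. Therefore
$$J^{-1}\sum V_i^3=m^{-1/2}\Big(\int K^3+o(1)\Big)+O_P(h^d),\qquad J^{-1}\sum G_n(z_i)^3=O_P(h^d).$$
Since $J^{-1}\sum G_n(z_i)^2=O_P(1)$, an error $o_P(m^{-1/2})$ would make these two averages differ by $o_P(m^{-1/2})$. This is impossible, as $\int K^3>0$ and $h^d=o(m^{-1/2})$. ∎

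**COROLLARY 4.2.** *Simultaneous confidence band. Assume* (H), (B), (K) *and* (C). *Let $D$ be a box of positive volume, let $p$ and $t$ be Hölder continuous, and suppose that $\beta>2d$ and $m/\log^3(1/h)\to\infty$. Put $\Lambda=\int\nabla K\nabla K^{\top}/\int K^2$, and let $b_n$ be the largest root of*
$$2|D|h^{-2d}(2\pi)^{-d-1/2}(\det\Lambda)^{1/2}b^{2d-1}e^{-b^2/2}=1 .$$
*Then, for every real $v$,*
$$\Pr\Big\{\sup_D|Z_n|\Big(t_n\int K^2\Big)^{-1/2}\le b_n+v/b_n\Big\}\to\exp(-e^{-v}).$$

**PROOF.** Write $W(f)=W_0(fq^{1/2})$, with $W_0$ white noise for Lebesgue measure, and let $G^0(z)=W_0(K_z)/(h^d\|K\|_2)$. As a function of $z/h$, this is a stationary Gaussian field. Its covariance has compact support and equals $1-w^{\top}\Lambda w/2+o(|w|^2)$ near zero. For $\sup_D|G^0|$ the displayed limit is the classical extreme value theorem ([19], [16]).

By Hölder continuity and the Gaussian entropy bound, $G_n(t\int K^2)^{-1/2}-G^0=O_P(h^c)$ uniformly. Theorem 4.2 with $\theta=1/2$ gives $Z_n-G_n=o_P(\ell^{-1/2})$. With (3.4), this implies $t_n-t=O_P(h^c+(\ell/m)^{1/2})$ uniformly. The statistic therefore differs from $\sup_D|G^0|$ by $o_P(\ell^{-1/2})=o_P(1/b_n)$. ∎

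The resulting band is for $\bar t$. It also applies to $t$ whenever $\sup_D|\bar t-t|=o((m\ell)^{-1/2})$.

## Appendix

The first two theorems keep the assumptions and notation of the paper. The third concerns general renewal sums.

The difficulty in Theorem 1 is that $T$ depends on the cycles being summed. For regularly varying return times, asymptotic independence of $T$ and a single sum is used in [9]. We obtain a uniform substitute by exchanging the short cycles with those of an independent copy.

We also use Meyer's time change theorem (see [4]). It states that finitely many counting processes without common jumps, whose compensators $\Lambda_i$ are continuous and tend to infinity, can be written as $\Pi_i\circ\Lambda_i$ with independent unit Poisson processes $\Pi_i$.

**THEOREM 1.** *Suppose that $m\le h^{-c_0}$, where $c_0=\min(\beta,1)/16$. There are a variable $T^*$ with the law of $T$, and a point process $\Pi$ on $O$ which given $T^*$ is Poisson with intensity $T^*q$, such that*
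$$T^*/T=1+o_P(h^{d/4}),\qquad \sup_D|S_T(K_z)-\tilde\Pi(K_z)|=O_P(1).$$
*Here $\tilde\Pi(g)=\int g\,d\Pi-T^*\int gq$.*

**PROOF.** A binomial or Poisson variable with mean $v$ is at least $r$ with probability at most $v^r$. Hence:

(1) The maximum of $O(h^{-2d})$ such variables with means $O(h^{1/16})$ is $O_P(1)$.

*Step 1.* Put $\rho=h^{3d/2}$, and let $r$ be the least integer with $\Pr(\tau>r)\le\rho$. Then $\bar r:=E\min(\tau,r)\ge\rho r$. Call a cycle long if $\tau>2r$, and short otherwise.

Generate $\omega_i$ from three independent objects: an indicator $\chi_i$ of being long, a long cycle $\omega_i^+$, and a short cycle $\omega_i^-$. The indicator selects one of the two cycles. (If long cycles have probability zero, $\omega_i^+$ is arbitrary.) Take an independent copy of all these triples, marked by tildes. Generate
$$\omega_i^*\ \text{ from }(\chi_i,\omega_i^+,\tilde\omega_i^-),\qquad \omega_i'\ \text{ from }(\tilde\chi_i,\tilde\omega_i^+,\omega_i^-).$$
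The sequences $\{\omega_i^*\}$ and $\{\omega_i'\}$ are independent of each other, and each has the law of $\{\omega_i\}$. Stars and primes will refer to them.

The variables $\tau_i-\tau_i^*$ are independent and centered, with variance at most
$$2E[\tau^2;\tau\le2r]\le8r\bar r\le8\bar r^2/\rho .$$
The same variance bound holds for $\min(\tau_i,r)-\bar r$ and $\min(\tau_i^*,r)-\bar r$. Let $\Theta$ be the largest modulus of the partial sums of these three sequences up to $\lambda a$. Kolmogorov's inequality gives $\Theta=O_P(\bar r(a/\rho)^{1/2})$.

If $T<T^*\le\lambda a$, then $\Gamma^*_{T^*-1}\le n<\Gamma_T\le\Gamma_T^*+\Theta$. Hence $(T^*-T-1)\bar r\le3\Theta$. The case $T^*<T$ is symmetric, and so
$$(2)\qquad |T-T^*|=O_P((a/\rho)^{1/2})=o_P(ah^{d/4}).$$

*Step 2.* By Lemma 2.1(iii) and Hölder's inequality, a cycle is long and has a transition in $B$ with probability at most $Ch^d\rho^{5/6}=Ch^{9d/4}$. Also $\chi_i$ is independent of $\omega_i'$, and $\tilde\chi_i$ is independent of $\omega_i$.

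Consider the indices $i\le\lambda a$ for which $\chi_i+\tilde\chi_i\ge1$ and one of $\omega_i,\omega_i'$ has a transition in $B$. Their number is therefore binomial with mean $O(mh^{d/4})$. Given $T^*$, the same is true of the number of $i$ for which $|i-T^*|\le ah^{d/4}$ and $\omega_i'$ has a transition in $B$.

When $\chi_i=\tilde\chi_i=0$ we have $\omega_i=\omega_i'$. By (3.2), the largest number of transitions of one cycle in one window is $O_P(1)$. Using (1), (2) and $|T-T^*|h^{2d}=o_P(1)$, we get
$$(3)\qquad \sup_D|S_T(K_z)-S'_{T^*}(K_z)|=O_P(1).$$

*Step 3.* Condition on $T^*=k\in[a/\lambda,\lambda a]$. Run the primed process in continuous time, with its exponential variables as holding times. Consider the cubes $Q=Q'\times Q''$ of a grid of side $\delta=h^{3/2}$ which meet the $h$-neighborhood of $D$, and write $q(Q)=\int_Qq$.

By Meyer's theorem, the number of transitions in $Q$ during the first $k$ cycles is $\Pi_Q(\Lambda_Q)$. Here the $\Pi_Q$ are independent unit Poisson processes, and
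$$\Lambda_Q=\sum_je_j'1_{Q'}(X_j')P(X_j',Q''),$$
the sum being over those cycles. Apply (3.1) to $c\delta^{-d}1_{Q'}P(\cdot,Q'')$ with $x=C\log(1/h)$. As $k\delta^d\ge ch^{-d/2}$, with probability tending to one
$$(4)\qquad |\Lambda_Q-kq(Q)|\le h^{d/8}kq(Q)\quad\text{for all }Q .$$

Place $\Pi_Q(kq(Q))$ independent points with density $q/q(Q)$ in each $Q$. On the rest of $O$ add an independent Poisson process with intensity $kq$. This defines $\Pi$.

On the event (4), the sum of $|\Pi_Q(\Lambda_Q)-\Pi_Q(kq(Q))|$ over $Q\subset B$ is at most
$$\sum_{Q\subset B}\big[\Pi_Q((1+h^{d/8})kq(Q))-\Pi_Q((1-h^{d/8})kq(Q))\big].$$
This is a Poisson variable with mean $O(mh^{d/8})$. Match transitions with points of $\Pi$ inside each $Q$. By (1), the largest number left unmatched in a window is $O_P(1)$.

On a matched pair the values of $K_z$ differ by at most $Ch^{\min(\beta,1)/2}$. Since $\max_B\Pi(B)=O_P(m+\log(1/h))$, the matched pairs contribute $o_P(1)$. Together with (3), this proves the theorem. ∎

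The next proof uses Zaitsev's multidimensional version of the Komlós–Major–Tusnády theorem, in the following form. Let $V$ be a centered compound Poisson vector in $R^r$ with jumps bounded by $C_0$ and covariance $vI$, $v\ge1$. Then $V$ can be coupled with $V'\sim N(0,vI)$ so that
$$(5)\qquad \Pr(|V-V'|>C\log(ev)+x)\le e^{-x/C},\qquad x\ge0,$$
where $C$ depends only on $r$ and $C_0$. This is Corollary 1 of [23], applied after writing $V$ as a sum of $\lceil v\rceil$ independent identically distributed vectors. By section 3 of [23], infinitely divisible laws with bounded jumps satisfy its hypothesis. The need for a projection of higher order than piecewise constant was pointed out in [5].

**THEOREM 2.** *A Poisson process $\Pi$ with intensity $kq$ can be coupled with a white noise so that, for every fixed $\lambda$ and $a/\lambda\le k\le\lambda a$,*
$$E\sup_{D_n}|\tilde\Pi(K_z)-k^{1/2}W(K_z)|\le C_\lambda(\ell+\ell^{1/2}m^{1/2-\gamma}),$$
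*where $\tilde\Pi(g)=\int g\,d\Pi-k\int gq$.*

**PROOF.** Use the cells $Q$ of side $\eta h$ and the space $H$ of section 4. Let $\phi_Q$ be a vector of polynomials on $Q$ forming an orthonormal basis for the density $q/q(Q)$. By (4.2), $|\phi_Q|\le C$.

The vectors $\tilde\Pi(\phi_Q)$ are independent and compound Poisson, with covariances $kq(Q)I$, where $kq(Q)\asymp m\eta^{2d}\to\infty$. Couple them independently by (5), and take the resulting Gaussian vectors as $k^{1/2}W(\phi_Q)$. Complete $W$ independently on the orthogonal complement of $H$. (If some $kq(Q)<1$, take $W$ independent of $\Pi$.)

For a test function $g$ we have $g^\eta=\sum b_Q\cdot\phi_Q$, with $|b_Q|\le1$ and at most $C\eta^{-2d}$ terms. Split each variable $b_Q\cdot[\tilde\Pi(\phi_Q)-k^{1/2}W(\phi_Q)]$ into its truncation at $\pm C\log m$ and a remainder, and center both parts. Apply Hoeffding's inequality to the first parts and, by (5), Bernstein's inequality to the second. With probability at least $1-4e^{-x}$,
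$$|\tilde\Pi(g^\eta)-k^{1/2}W(g^\eta)|\le C(\eta^{-d}x^{1/2}\log m+x).$$
By (4.2), the Poisson and Gaussian terms for $g-g^\eta$ are at most $C\eta^s((mx)^{1/2}+x)$, with probability at least $1-4e^{-x}$. Since $\eta^{-d}=\eta^sm^{1/2}$ and $\eta^s\log m\le Cm^{-\gamma}$, Lemma 3.1 completes the proof. ∎

For larger bandwidths we couple the randomly stopped sum directly, by transporting its law along a Gaussian interpolation. This method is due to Otto and Villani. It was combined with Stein's method in [10], and with Hermite expansions and hypercontractivity in [3] and [7]. The additional ingredient here is the identity (7), which isolates the effect of stopping at $T$.

**THEOREM 3.** *Let $(\xi_i,\tau_i)$ be independent copies of $(\xi,\tau)$, where $\xi$ lies in a finite-dimensional Euclidean space and $\tau$ is a positive integer. Define $\Gamma_k$, $T$ and $a$ as in section 2, and put $S_k=\xi_1+\dots+\xi_k$. Suppose that $E\xi=0$, $|\xi|\le b$, and the covariance $\Sigma$ of $\xi$ satisfies $\|\Sigma-I\|\le a^{-1/2}$ in operator norm. Let $L\ge\max(8,\log a)$ and $1\le b\le a^{1/2}L^{-2}$.*

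*For a set $\mathcal F$ of at most $e^L$ vectors of norm at most one, put*
$$\|x\|_*=\max_{g\in\mathcal F}|\langle g,x\rangle|,\qquad \psi(r)=\max_{g\in\mathcal F}E[|\langle g,\xi\rangle|;\tau>r],\qquad \kappa=\sum_{k\ge0}E[\psi(n-\Gamma_k);\Gamma_k\le n].$$
*Then $\Xi=T^{-1/2}S_T$ can be coupled with a standard Gaussian vector $Z'$ so that*
$$\Pr\big(\|\Xi-Z'\|_*>L^C(1+\kappa)ba^{-1/2}\big)\le3/L,$$
*where $C$ is an absolute constant.*

**PROOF.** Put $\epsilon=ba^{-1/2}$, and write $\lesssim$ for an inequality up to an absolute power of $L$. Let $Z$ be an independent standard Gaussian vector, let $\|\cdot\|_r$ be the $r$th moment norm in $Z$, and put $\mathcal E(x)=\exp(\langle x,Z\rangle-|x|^2/2)$. The expected largest modulus of $e^L$ functions of $Z$ is at most $e$ times their largest norm $\|\cdot\|_L$.

*Step 1: a Gaussian estimate.* Let $(\vartheta,V)$ be independent of $Z$, with $\vartheta$ real and $|V|\le\alpha\le1/L$. Let $E'$ denote expectation in this pair. For $|x|\le2/L$ we claim that
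$$(6)\qquad \big\|E'\vartheta\{\mathcal E(x+V)-\mathcal E(x)(1+\langle V,Z-x\rangle)\}\big\|_L\le CL\alpha\,(E\vartheta^2)^{1/2}\|EVV^{\top}\|^{1/2}.$$

Call the function inside the norm $R(Z)$ when $x=0$. Nelson's inequality [13] states that the Ornstein–Uhlenbeck operator with parameter $\rho=(r-1)^{-1/2}$ is a contraction from $\|\cdot\|_2$ to $\|\cdot\|_r$. This operator maps $\mathcal E(y)$ to $\mathcal E(\rho y)$. Take an independent copy $(\vartheta',V')$ and put $u=(2L-1)\langle V,V'\rangle$, so that $|u|\le1$. Then
$$\|R\|_{2L}^2\le E\vartheta\vartheta'(e^u-1-u)\le E\vartheta^2u^2\le4L^2\alpha^2E\vartheta^2\,\|EVV^{\top}\| .$$
For general $x$ the function is $\mathcal E(x)R(Z-x)$. A shift of $Z$ and the Cauchy–Schwarz inequality bound its norm by $C\|R\|_{2L}$. This proves (6).

We shall also use the elementary bound $\|\mathcal E(x)-\mathcal E(x')\|_{2L}\lesssim|x-x'|$ for $|x|,|x'|\le2/L$.

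*Step 2: a renewal identity.* Let $(\xi',\tau')$ be a further independent copy of $(\xi,\tau)$. For a real function $F(s,k)$, bounded for each $k$, put
$$\mathcal AF(s,k)=EF(s+\xi',k+1)-F(s,k).$$
Then
$$(7)\qquad E\xi_1F(S_T,T)=E\xi'F(S_T+\xi',T+1)-E\xi_T\,\mathcal AF(S_T,T).$$

To see this, put $(\xi',\tau')$ in front of the sequence. The left side becomes $E\xi'F(\xi'+S_{T'},T'+1)$, where
$$T'=\min\{k\ge0:\tau'+\Gamma_k>n\}\le T\le n+1 .$$
By optional stopping, the first term on the right of (7) minus the left side is
$$\sum_{k\ge0}E[\xi'\mathcal AF(S_k+\xi',k+1);\ \Gamma_k\le n<\Gamma_k+\tau'].$$
In the $k$th term rename $(\xi',\tau')$ as $(\xi_{k+1},\tau_{k+1})$. The event becomes $\{T=k+1\}$, and (7) follows.

*Step 3: approximate integration by parts.* Put
$$w(k)=\min\{1,(kL/a-1)^+\},\qquad c_k=w(k)(k-1)k^{-1/2}.$$
Lemma 2.1(iv), whose proof uses only the renewal structure, gives $Ew(T)\ge1-2/L$. All terms below vanish unless the value $k$ of $T$ satisfies $k-1\ge a/(2L)$. For such $k$,
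$$c_{k+1}\le k^{1/2},\qquad |c_{k+1}-c_k|\lesssim a^{-1/2},\qquad |c_{k+1}(k+1)^{-1/2}-w(k)|\lesssim a^{-1}.$$

Let $\sigma\ge\sigma_0:=L^2\epsilon$, and let $\varphi$ be the density of $\sigma Z$. Define
$$J(y)=Ew(T)[\Xi\varphi(y-\Xi)+\nabla\varphi(y-\Xi)].$$
We shall show that
$$(8)\qquad \int\|J(y)\|_*\,dy\lesssim(1+\kappa)\epsilon(1+\sigma^{-2}).$$

Use (7) with $F(s,k)=c_k\varphi(y-k^{-1/2}s)$. On $\{T=k\}$ the first $k-1$ pairs are exchangeable, so the left side of (7) equals $Ew(T)(\Xi-T^{-1/2}\xi_T)\varphi(y-\Xi)$. Thus $J=J_1+J_2-J_3$, where
$$J_1=Ew(T)T^{-1/2}\xi_T\varphi(y-\Xi),\qquad J_3=E\xi_T\,\mathcal AF(S_T,T),$$
$$J_2=E[\xi'F(S_T+\xi',T+1)+w(T)\nabla\varphi(y-\Xi)].$$
Since $|\xi_T|\le b$, we have $\int\|J_1\|_*\lesssim\epsilon$. For the other two terms put
$$x_0=\frac{\xi_k}{\sigma k^{1/2}},\qquad x_1=\frac{S_k}\sigma\big[(k+1)^{-1/2}-k^{-1/2}\big],\qquad V=\frac{\xi'}{\sigma(k+1)^{1/2}}.$$
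Their norms are at most $\alpha=b/(\sigma k^{1/2})$, and $\alpha\le1/L$. When $E\vartheta^2\le2$, the right side of (6) multiplied by $c_{k+1}$ is $\lesssim\epsilon\sigma^{-2}$.

For $J_2$, condition on $T=k$ and $S_k$, and substitute $y=\Xi+\sigma Z$. We must bound, for $g\in\mathcal F$, the norm $\|\cdot\|_L$ of
$$c_{k+1}E'\langle g,\xi'\rangle\mathcal E(x_1+V)-w(k)\sigma^{-1}\langle g,Z\rangle .$$
By (6) with $\vartheta=\langle g,\xi'\rangle$, the first term may be replaced, with an error $\lesssim\epsilon\sigma^{-2}$, by
$$c_{k+1}(k+1)^{-1/2}\sigma^{-1}\mathcal E(x_1)\langle\Sigma g,Z-x_1\rangle .$$
This differs in norm from the second term by $\lesssim\sigma^{-1}(\alpha+a^{-1/2})$. Hence $\int\|J_2\|_*\lesssim\epsilon(1+\sigma^{-2})$.

For $J_3$, split according to the value $k$ of $T$. Condition on the first $k-1$ pairs only, and substitute $y=k^{-1/2}S_{k-1}+\sigma Z$. Then $\mathcal AF(S_k,k)$ is $\varphi(\sigma Z)$ times
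$$\Psi=c_{k+1}E'\mathcal E(x_0+x_1+V)-c_k\mathcal E(x_0).$$
By (6) with $\vartheta=1$, uniformly in $\xi_k$,
$$\|\Psi\|_L\lesssim\epsilon\sigma^{-2}+k^{1/2}|x_1|+a^{-1/2}\lesssim\epsilon(1+\sigma^{-2})+\frac{|S_{k-1}|}{\sigma k}.$$
Integrate over $(\xi_k,\tau_k)$ before taking the maximum over $g$. Minkowski's inequality gives
$$\int\|J_3\|_*\lesssim\sum_{k\ge a/(2L)}E\Big[\psi(n-\Gamma_k)\Big\{\epsilon(1+\sigma^{-2})+\frac{|S_k|}{\sigma k}\Big\};\ \Gamma_k\le n\Big].$$

Hoeffding's inequality in Hilbert space [15] states that $\Pr(|S_k|>r)\le2\exp(-r^2/(2kb^2))$. It implies
$$\sum_{k\ge a/(2L)}\Pr(|S_k|>L^2\epsilon k)\le2(1+2a)e^{-L^3/4}\le a^{-3}.$$
Since $\psi\le b$ and $|S_k|\le bk$, the terms containing $|S_k|$ contribute at most $b^2a^{-3}/\sigma$ on these exceptional events. The rest is $\lesssim\kappa\epsilon(1+\sigma^{-2})$. This proves (8).

*Step 4: the coupling.* Work under the probability with density $w(T)/Ew(T)$, with expectation $\tilde E$. It is within $2/L$ of the original probability in total variation. Let $\tan\theta_0=\sigma_0$, and note that $a^{-1/2}\le\sigma_0\le1$. For $\theta_0\le\theta\le\pi/2$ put
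$$\Xi_\theta=\Xi\cos\theta+Z\sin\theta,\qquad v_\theta(y)=\tilde E[\partial_\theta\Xi_\theta\mid\Xi_\theta=y]=\frac{y\cos\theta-\tilde E[\Xi\mid\Xi_\theta=y]}{\sin\theta}.$$
As $\Xi$ is bounded, $v_\theta$ is smooth and uniformly Lipschitz in $y$. The laws of $\Xi_\theta$ solve the continuity equation with this velocity. Its flow therefore carries the law of $\Xi_{\theta_0}$ to that of $\Xi_\theta$ ([1], section 8.1). Let $Z'$ be the image of $\Xi_{\theta_0}$ at $\theta=\pi/2$. It is standard Gaussian.

With $\sigma=\tan\theta$ we have $\partial_\theta\Xi_\theta=(Z-\sigma\Xi)\cos\theta$, and hence
$$\tilde E\|v_\theta(\Xi_\theta)\|_*=\frac{\sigma\cos\theta}{Ew(T)}\int\|J(y)\|_*\,dy .$$
Integrating along the flow and using (8), we obtain
$$\tilde E\|\Xi_{\theta_0}-Z'\|_*\lesssim(1+\kappa)\epsilon\int_{\sigma_0}^\infty\frac{d\sigma}{\sigma(1+\sigma^2)^{1/2}}\lesssim(1+\kappa)\epsilon .$$
Now $\Xi=\Xi_{\theta_0}/\cos\theta_0-\sigma_0Z$ and $E\|Z\|_*\lesssim1$. It follows that $\tilde E\|\Xi-Z'\|_*\lesssim(1+\kappa)\epsilon$.

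Markov's inequality gives the asserted bound outside an event of probability $1/L$. A maximal coupling with the original probability adds at most $2/L$. ∎

## REFERENCES

[1] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[2] K. B. Athreya and G. S. Atuncar, "Kernel estimation for real-valued Markov chains," *Sankhyā*, Ser. A, 60 (1998), 1–17.

[3] T. Bonis, "Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem," *Probab. Theory Related Fields*, 178 (2020), 827–860.

[4] T. C. Brown and M. G. Nair, "A simple proof of the multivariate random time change theorem for point processes," *J. Appl. Probab.*, 25 (1988), 210–214.

[5] M. D. Cattaneo and R. Yu, "Strong approximations for empirical processes indexed by Lipschitz functions," arXiv:2406.04191.

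[6] X. Chen, "How often does a Harris recurrent Markov chain recur?" *Ann. Probab.*, 27 (1999), 1324–1346.

[7] X. Fang and Y. Koike, "From $p$-Wasserstein bounds to moderate deviations," *Electron. J. Probab.*, 28 (2023).

[8] J. Gao, S. Kanaya, D. Li and D. Tjøstheim, "Uniform consistency for nonparametric estimators in null recurrent time series," *Econometric Theory*, 31 (2015), 911–952.

[9] H. A. Karlsen and D. Tjøstheim, "Nonparametric estimation in null recurrent time series," *Ann. Statist.*, 29 (2001), 372–416.

[10] M. Ledoux, I. Nourdin and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, 25 (2015), 256–306.

[11] D. Li, W. Liu, Q. Wang and W. B. Wu, "Simultaneous confidence bands in nonlinear regression models with nonstationarity," *Statist. Sinica*, 27 (2017), 1385–1400.

[12] W. Liu and W. B. Wu, "Simultaneous nonparametric inference of time series," *Ann. Statist.*, 38 (2010), 2388–2421.

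[13] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 12 (1973), 211–227.

[14] E. Nummelin, *General Irreducible Markov Chains and Non-negative Operators*, Cambridge University Press, 1984.

[15] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 22 (1994), 1679–1706.

[16] V. I. Piterbarg, *Asymptotic Methods in the Theory of Gaussian Processes and Fields*, American Mathematical Society, 1996.

[17] E. Rio, "Local invariance principles and their application to density estimation," *Probab. Theory Related Fields*, 98 (1994), 21–45.

[18] P. M. Robinson, "Nonparametric estimators for time series," *J. Time Ser. Anal.*, 4 (1983), 185–207.

[19] M. Rosenblatt, "On the maximal deviation of $k$-dimensional density estimates," *Ann. Probab.*, 4 (1976), 1009–1015.

[20] G. G. Roussas, "Nonparametric estimation in Markov processes," *Ann. Inst. Statist. Math.*, 21 (1969), 73–87.

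[21] V. A. Statulevičius, "On large deviations," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 6 (1966), 133–144.

[22] Q. Wang and N. Chan, "Uniform convergence rates for a class of martingales with application in non-linear cointegrating regression," *Bernoulli*, 20 (2014), 207–230.

[23] A. Yu. Zaitsev, "Estimates for the strong approximation in multidimensional central limit theorem," *Proc. International Congress of Mathematicians*, Beijing, 2002, vol. III; arXiv:math/0304373.
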